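\documentclass[10pt,conference,letterpaper]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Rc}{\mathcal{R}}

\begin{document}

\title{PrefixCover: Beating $1-1/e$ for Requester-Side Prefix Key--Value Placement under Equal Budgets or Memory Headroom}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prefix Key--Value (KV) placement assigns each worker of a Large Language Model (LLM) cluster a rooted subtree of a prefix tree, subject to a memory budget. Wang and Buyya gave a $1/2$-approximation, and known rounding methods give $1-1/e\approx0.632$. For requester-side transfer costs, we present PrefixCover, a deterministic algorithm with factor $e/(e+1)-\eps\approx0.731$ for any fixed $\eps>0$. It runs in polynomial time if a constant fraction of the storing workers have the largest budget, as with equal budgets. It also runs in polynomial time for unequal budgets if the longest prompt leaves a constant fraction of every positive budget free. On all other instances it runs in quasi-polynomial time. Its main component is an approximation scheme for covering a weighted tree by size-bounded rooted subtrees, with the same time bounds. We also prove that every constant factor above $1-1/(2e)\approx0.816$ is NP-hard, even when both budget conditions hold. For source-dependent costs, standard techniques show that the optimal polynomial-time factor is $1-1/e$ unless $\mathrm{P}=\mathrm{NP}$.
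\end{abstract}

\section{Introduction}

Large Language Model (LLM) servers retain the Key--Value (KV) state of common prompt prefixes so that later requests need not recompute it. In a cluster, a retained prefix serves its own worker for free and can also be fetched by the others. Wang and Buyya~\cite{prefixplace} formalized the resulting placement problem on a prefix tree. Their main theorem states that optimizing the workers one after another gives a $1/2$-approximation. It holds for \emph{requester-side} fetch costs, which do not depend on the worker that supplies the state, and for \emph{source-dependent} costs.

As they point out, Linear Programming (LP) methods for separable assignment~\cite{fgms} do better for requester-side costs. These methods give $1-1/e$, the best previous constant that we know of and the limit for general coverage problems~\cite{feige}. They use the tree only to optimize a single worker. This raises a question: \emph{does the tree structure allow workers to be coordinated better than $1-1/e$?}

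We answer it with \emph{PrefixCover}. The factor $1-1/e$ arises when workers sample their targets independently, so that some chunks are duplicated and others are missed. On a tree this waste can be repaired, because two targets that cross a region through the same boundary nodes can exchange their contents there. We strengthen the LP so that the sampled targets almost always contain enough suitably sized space for the missing content. This recovers nearly all of the optimal coverage value without exceeding any budget. A second candidate protects the value of local copies, and PrefixCover returns the better of the two.

This paper makes three contributions, summarized in Table~\ref{tab:results}.
\begin{itemize}
\item \textbf{A stronger guarantee.} For requester-side costs and fixed $\eps>0$, PrefixCover is a deterministic $(e/(e+1)-\eps)$-approximation. It takes polynomial time under either of two conditions: (E) a constant fraction of the storing workers have the largest budget, or (H) the longest prompt leaves a constant fraction of every positive budget free. Without these conditions it takes quasi-polynomial time.
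\item \textbf{An approximation scheme for coverage.} Within the same time bounds, the coverage term alone can be approximated within $1-\eps$. This gives a Polynomial-Time Approximation Scheme (PTAS) for the equal-budget, coverage-only case that~\cite{prefixplace} proves strongly NP-hard.
\item \textbf{Limits for both cost models.} Requester-side placement is NP-hard to approximate within $1-1/(2e)+\eps$, even under (E) and (H) together. For source-dependent costs, we observe that known techniques give $1-1/e$ and that this is optimal, already under (E), unless $\mathrm P=\mathrm{NP}$. The restriction to requester-side costs is therefore necessary.
\end{itemize}

\begin{table}[t]
\centering
\caption{Approximation factors. Algorithms take polynomial time unless noted.}
\label{tab:results}
\footnotesize
\setlength{\tabcolsep}{4pt}
\begin{tabular}{@{}lcc@{}}
\toprule
 & Requester-side & Source-dependent\\
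\midrule
WorkerGreedy~\cite{prefixplace} & $1/2$ & $1/2$\\
LP rounding (\cite{fgms}, Prop.~\ref{prop:lp}) & $1-1/e$ & $1-1/e$\\
PrefixCover, under (E) or (H) & $\frac{e}{e+1}-\eps$ & --\\[2pt]
PrefixCover, quasi-polynomial & $\frac{e}{e+1}-\eps$ & --\\
\midrule
NP-hard (Theorem~\ref{thm:hard}) & $1-\frac1{2e}+\eps$ & $1-\frac1e+\eps$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:setting} recalls the model, Section~\ref{sec:structure} develops the structural tools, and Section~\ref{sec:alg} proves the hardness and approximation results. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss earlier work and open questions.

\section{Problem Setting}
\label{sec:setting}

\subsection{Prefix tree and targets}
We use the model of~\cite{prefixplace}. The prefix tree has $n$ unit-size chunks below a dummy root that occupies no memory. A node set $S$ is \emph{parent-closed} if it contains the parent of each of its non-root nodes. Its \emph{size} $|S|$ is the number of chunks in it. For a function $p$ on nodes, $p(S)=\sum_{b\in S}p(b)$.

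Workers with a positive integer budget $k_m$ are called \emph{holders} and are numbered $1,\ldots,M$. Any other workers only issue requests. A feasible placement $\bm T=(T_1,\ldots,T_M)$ gives each holder a parent-closed \emph{target} $T_m$ with $|T_m|\le k_m$.

\subsection{Savings objectives}
Worker $m$ has demand $\Lambda_m(b)$, recomputation cost $w_m(b)$, and fetch cost $f_m(b)$ for chunk $b$. All are nonnegative rationals. Put
\begin{align*}
a_m(b)&=\Lambda_m(b)\min\{w_m(b),f_m(b)\},\\
\Delta(b)&=\textstyle\sum_m\Lambda_m(b)\,[w_m(b)-f_m(b)]_+,
\end{align*}
where the sum includes all workers. By~\cite[Lemma~1]{prefixplace}, the requester-side saving is
\begin{equation}
F(\bm T)=A(\bm T)+\Delta(\bm T),
\label{eq:F}
\end{equation}
with \emph{local value} $A(\bm T)=\sum_m a_m(T_m)$ and \emph{coverage} $\Delta(\bm T)=\Delta(\bigcup_mT_m)$. We write $\Delta^*$ for the maximum coverage of a feasible placement. Our algorithms accept arbitrary nonnegative $a_m$ and $\Delta$.

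With source-dependent costs $f_{m\leftarrow h}(b)$, the saving is
\begin{equation}
F_{\rm pair}(\bm T)=\sum_{m,b}\Lambda_m(b)\max_{h:\,b\in T_h}q_{m\leftarrow h}(b).
\end{equation}
Here $q_{m\leftarrow m}(b)=w_m(b)$, $q_{m\leftarrow h}(b)=[w_m(b)-f_{m\leftarrow h}(b)]_+$ for $h\ne m$, and an empty maximum is zero.

\subsection{Budget regimes}
Let $k_{\min}$ and $k_{\max}$ be the extreme holder budgets, and let $d$ be the largest number of chunks on a root path. For a constant $\gamma\in(0,1)$, the two conditions are as follows.
\begin{itemize}
\item[(E)] At least $\gamma M$ holders have budget $k_{\max}$.
\item[(H)] $d\le(1-\gamma)k_{\min}$.
\end{itemize}
Condition (E) allows any tree. It covers the default experimental setting and the hardness construction of~\cite{prefixplace}. Condition (H) allows any spread of budgets, and holds with $\gamma=1/2$ if every budget is at least twice the longest prompt.

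If $k_{\min}\ge n$, every holder stores the whole tree. Otherwise we cap the budgets at $n$, which preserves both conditions.

\section{Structural Decomposition}
\label{sec:structure}

We make the tree binary by inserting $O(n)$ auxiliary nodes of size and value zero. This does not change the attainable sizes or values.

\subsection{Regions, pieces, and slots}
An \emph{exit} of a node set $C$ is a node outside $C$ whose parent is in $C$. A \emph{region} is a nonempty connected node set with at most two exits, and $\tp(C)$ is its highest node. A region is determined by its top and its exits, so there are $O(n^3)$ regions.

A \emph{piece} of a region $C$ is a pair $(X,E)$, where $E$ is a set of exits of $C$, $\tp(C)\in X\subseteq C$, and every node of $X\cup E$ other than $\tp(C)$ has its parent in $X$. Its \emph{type} is $(|X|,E)$. A parent-closed set $S$ that meets $C$ \emph{induces} the piece formed by $S\cap C$ and the exits of $C$ that lie in $S$.

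A \emph{slot} is a pair $(s,E)$, where $s\in\{0,\ldots,n\}$ and $E$ is a set of exits. A piece \emph{fits} the slot if it has exit set $E$ and size at most $s$. A \emph{profile} is a multiset of at most $M$ slots. A \emph{filling} assigns a fitting piece to each slot, and its value is $\Delta$ of the union of the node sets $X$. In particular, placements correspond to fillings of the slots $(k_m,\emptyset)$ on the whole tree.

\begin{lemma}[Exchange]
\label{lem:exchange}
Let a parent-closed set $S$ induce $(X,E)$ on $C$, and let $(X',E)$ be another piece of $C$. Then $S'=(S\setminus C)\cup X'$ is parent-closed and induces the same pieces as $S$ on regions disjoint from $C$.
\end{lemma}
\begin{proof}
The parent of $\tp(C)$, if any, lies in $S\setminus C$. The other nodes of $X'$ have their parents in $X'$. A node of $S\setminus C$ with its parent in $C$ belongs to $E$, so that parent lies in $X'$. Finally, only $\tp(C)$ among the nodes of $C$ can be an exit of a disjoint region, and it belongs to both $S$ and $S'$.
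\end{proof}

\subsection{Balanced partitions}
We need a weighted form of standard tree clustering~\cite{frederickson}.

\begin{lemma}[Partition]
\label{lem:partition}
Given a region $C$, node weights $\omega\ge0$, and $W>0$, we can partition $C$ in polynomial time into at most $6\omega(C)/W+13$ regions, each of which is a single node or has weight at most $W$.
\end{lemma}
\begin{proof}
Scan $C$ bottom-up. At a node $v$, consider the nodes of $C$ in its subtree that are not in the subtree of an already marked node, and mark $v$ if their weight exceeds $W$. The sets that cause marks are disjoint, so there are at most $\omega(C)/W$ marks. Every connected unmarked subset of $C$ has weight at most $W$.

Next mark the parents of the exits of $C$, and then all lowest common ancestors of marked pairs. The last step at most doubles the count, so there are $\mu\le2\omega(C)/W+4$ marks, closed under lowest common ancestors. Take as parts the marked nodes and the at most $2\mu+1$ unmarked components. All exits of a component are marked. It cannot have two, since their lowest common ancestor would lie in the component. Thus all of the at most $3\mu+1$ parts are regions.
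\end{proof}

\subsection{Few distinct slot sizes}
The next lemma adapts size grouping from bin packing~\cite{fl,kk}. It only decreases slot sizes, so budgets remain valid.

\begin{lemma}[Grouping]
\label{lem:group}
Let $L\ge2$ be an integer, and consider at most $M$ pieces of a region whose union has value $v$. The sizes in their types can be decreased so that the resulting profile has $O(L\log 2M)$ distinct slots and a filling of value at least $(1-1/L)v$.
\end{lemma}
\begin{proof}
Credit each covered node to one piece containing it, and treat the at most four exit sets separately. Let the sizes for one exit set be $s_1\ge\cdots\ge s_N$.

Form a grid of ranks by starting at $1$ and repeatedly passing from $y$ to $y+\lfloor y/L\rfloor+1$. Keep the points up to $N$, and add $N$. The grid has $O(L\log2M)$ points and meets $[i-\lfloor i/L\rfloor,\,i]$ for every rank $i$. Let $\phi(i)$ be the first grid point that is at least $i$, and give slot $i$ the size $s_{\phi(i)}\le s_i$.

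Delete the pieces in the residue class of ranks modulo $L$ with the least credit. A surviving piece of rank $i$ receives a new rank $i'\le i-\lfloor i/L\rfloor$. Hence $\phi(i')\le i$, and the piece fits slot $i'$. Fill the remaining slots with copies of the smallest piece.
\end{proof}

\section{Algorithms and Guarantees}
\label{sec:alg}

\subsection{Hardness of approximation}
We first bound what is attainable in each cost model. Part (b) below restates the known hardness of welfare maximization with coverage valuations~\cite{klmm,kpv}. Part (a) needs an additional device. Requester-side coverage does not depend on who stores a chunk, so we use local values to tie holders to particular sets.

\begin{theorem}[Inapproximability]
\label{thm:hard}
For every fixed $\eps>0$, it is NP-hard to approximate
\begin{itemize}
\item[(a)] $F$ within $1-1/(2e)+\eps$, even if all workers have the same budget $k$ and $d\le2k/3$;
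\item[(b)] $F_{\rm pair}$ within $1-1/e+\eps$, even if the tree is a star and every holder has budget one.
\end{itemize}
\end{theorem}
\begin{proof}
We use a consequence of Feige's theorem~\cite{feige}, in the form derived in~\cite[Sec.~2.1]{kpv}. The input consists of disjoint sets $U_1,\ldots,U_p$ with $N=Ms$ elements in total, and an $s$-element set $S_{h,i}\subseteq U_i$ for every $h\le M$ and $i\le p$. A \emph{choice} selects one set $S_{h,i}$ for each $h$. It is NP-hard to distinguish inputs in which some choice covers all $N$ elements from those in which every choice covers at most $(1-1/e+\eps/2)N$. By tripling the elements, we may assume $s\ge3$.

(a) For each $i$, attach a path of $s$ chunks to the root, and attach the elements of $U_i$ as leaves at its end. Create $M$ workers of budget $k=2s$. Then $d=s+1\le2k/3$, and a target contains at most $s$ leaves, all from one $U_i$.

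Let $\Delta(b)=1$ on leaves and $a_h(b)=1$ on $\bigcup_iS_{h,i}$, with all other values zero. To realize these values, give every worker one request per leaf, so that $\Lambda_h(b)>0$ for all chunks, and set
\[
f_h(b)=\frac{a_h(b)}{\Lambda_h(b)},\qquad
w_h(b)=f_h(b)+\frac{\Delta(b)}{M\Lambda_h(b)}.
\]

A covering choice yields $F=2N$. In the other case, take any placement and let $x=A(\bm T)$. Exactly $x$ stored leaf copies have local value. They lie within the sets of a single choice, so they cover at most $(1-1/e+\eps/2)N$ leaves. At most $N-x$ further leaf copies are stored. Therefore
\[
F(\bm T)\le x+(1-1/e+\eps/2)N+(N-x),
\]
which is less than $(1-1/(2e)+\eps)\cdot2N$.

(b) Use a star with chunks $c_1,\ldots,c_p$ and $M$ holders with budget one and no demand. Each $u\in U_i$ becomes a worker of budget zero with one request for $c_i$ and recomputation cost one. Let $f_{u\leftarrow h}(c_i)$ be zero if $u\in S_{h,i}$ and one otherwise. Then $F_{\rm pair}$ counts the elements covered by the corresponding choice.
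\end{proof}

\subsection{Preserving the local value}
The first candidate loses a factor only on the shared part of the objective. It combines the independent rounding of~\cite{fgms} with the principle that a linear term need not be discounted~\cite{svw}. We include the proof for completeness. Let $\rho_M=1-(1-1/M)^M>1-1/e$.

\begin{proposition}[Independent rounding]
\label{prop:lp}
For arbitrary budgets, deterministic polynomial-time algorithms find feasible placements $\bm T$ and $\bm T'$ such that every feasible $\bm T^*$ satisfies
\begin{align*}
F(\bm T)&\ge A(\bm T^*)+\rho_M\Delta(\bm T^*),\\
F_{\rm pair}(\bm T')&\ge\rho_MF_{\rm pair}(\bm T^*).
\end{align*}
\end{proposition}
\begin{proof}
Both objectives have the form $A+\Phi$, where
\[
\Phi(\bm T)=\sum_{i,b}\max_{h:\,b\in T_h}c_{ih}(b),\qquad c\ge0.
\]
For $F$ there is one index $i$ and $c_{ih}(b)=\Delta(b)$. For $F_{\rm pair}$, the index runs over requesters and $A=0$.

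List the chunks in preorder. The recurrence of~\cite[Theorem~1]{prefixplace} defines an acyclic graph on pairs of a position and a remaining budget. One arc takes the current chunk and spends one unit, and another skips its subtree. Paths from $(1,k_h)$ to position $n+1$ correspond to the targets of holder $h$.

Introduce a unit flow on this graph for each holder, and let $z_h(b)$ be its flow on the arcs that take $b$. Add variables $0\le y_{ih}(b)\le z_h(b)$ with $\sum_hy_{ih}(b)\le1$, and maximize
\[
\sum_{h,b}a_h(b)z_h(b)+\rho_M\sum_{i,h,b}c_{ih}(b)y_{ih}(b).
\]
The optimum is at least $A(\bm T^*)+\rho_M\Phi(\bm T^*)$.

Decompose each flow into polynomially many paths, and sample one path per holder independently. The expected local value equals the first sum. For $\tau>0$, let $y\le1$ be the sum of $y_{ih}(b)$ over holders with $c_{ih}(b)\ge\tau$. One of these holders stores $b$ with probability at least $1-(1-y/M)^M\ge\rho_My$, by the arithmetic--geometric mean inequality and concavity. Integrating over $\tau$ shows that $\mathbb E\,\Phi$ is at least the second term. Conditional expectations are computable from the same product formulas, so the paths can be fixed one holder at a time.
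\end{proof}

\subsection{Coverage for arbitrary budgets}
The second candidate maximizes coverage alone. We begin with a Dynamic Programming (DP) algorithm. It follows the approach of Jayaprakash and Salavatipour~\cite{js} to capacitated routing, in which partial tours are exchanged until few distinct sizes remain.

\begin{theorem}[Region DP]
\label{thm:dp}
(a) For fixed $r$, an optimal filling of a profile with at most $r$ slots, if one exists, can be found in polynomial time on any region.
(b) For fixed $\eps>0$ and arbitrary budgets, a placement of coverage at least $(1-\eps)\Delta^*$ can be found deterministically in quasi-polynomial time.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:partition} with unit weights and $W$ equal to half the number of nodes. This splits a non-singleton region $C$ into at most 25 regions $C_i$, each with at most half as many nodes. Recursing gives a hierarchy of height $H=O(\log 2n)$. Call a profile \emph{short} if it has at most $r$ distinct slots. For each region of the hierarchy and each short profile that has a filling, we compute one filling. Single nodes are solved directly.

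A \emph{plan} for a slot $(s,E)$ of $C$ selects, for each $C_i$, either nothing or a slot $(s_i,E_i)$, subject to three rules:
\begin{itemize}
\item $\sum_is_i\le s$;
\item $C_i$ receives a slot exactly when $\tp(C_i)$ is $\tp(C)$ or belongs to a selected exit set;
\item $E$ consists of the exits of $C$ in the selected exit sets.
\end{itemize}
Any pieces that fit the selected slots combine into a piece that fits $(s,E)$. Conversely, restricting a fitting piece to the regions $C_i$ gives a plan. A plan stays valid when its sizes $s_i$ decrease.

For a short profile $\Pi$ of $C$, enumerate short profiles $\Pi_i$ of the $C_i$. Also enumerate how many slots of each kind in $\Pi$ follow each plan, requiring the plans to use exactly the slots of the $\Pi_i$. Combine the stored fillings and keep the best result. A region has $(2nM)^{O(r)}$ short profiles. Once $\Pi$ and the $\Pi_i$ are fixed, there are at most $r(r+1)^{25}$ slot--plan pairs, each used at most $M$ times. The total number of operations is therefore $(2nM)^{O(r^{26})}$.

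If $\Pi$ has at most $r$ slots, the restrictions of an optimal filling also give profiles with at most $r$ slots. Induction proves (a).

For (b), take $L=\lceil(H+1)/\eps\rceil$ and the bound $r=O(L\log2M)$ of Lemma~\ref{lem:group}. Restrict an optimal filling of $\Pi$ to each $C_i$ and apply that lemma. The plans remain valid, the profiles $\Pi_i$ become short, and each $C_i$ loses at most a $1/L$ fraction of its value. By induction, the filling stored at height $j$ is within $(1-1/L)^j$ of optimal. On the whole tree, try every short profile whose slots can be assigned to distinct holders within their budgets. One more application of Lemma~\ref{lem:group}, to an optimal placement, gives the factor $(1-1/L)^{H+1}\ge1-\eps$.
\end{proof}

\subsection{Coverage in polynomial time}
The DP is quasi-polynomial because it regroups sizes at logarithmically many levels. We now use an LP to coordinate the large scales and exchange pieces at a single level, chosen after the LP is solved.

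\begin{theorem}[Coverage PTAS]
\label{thm:ptas}
Fix $\eps,\gamma\in(0,1)$. Under (E) or (H), a deterministic polynomial-time algorithm finds a feasible placement of coverage at least $(1-\eps)\Delta^*$.
\end{theorem}

The proof occupies this subsection. It suffices to obtain the factor $1-O(\eps)$ with an absolute implied constant. Decreasing the parameters, we assume that $1/\gamma$ and $1/\eps\ge4$ are integers.

\paragraph{Balancing the budgets}
Call an instance \emph{$\gamma$-balanced} if there is a known value $k^\circ$ with two properties. At least $\gamma M$ holders have budget at least $k^\circ$, and the chunks of any parent-closed set of size at most $k_{\max}$ can be covered by $1/\gamma$ parent-closed sets of size at most $k^\circ$. Under (E), take $k^\circ=k_{\max}$.

\begin{lemma}[Splitting large holders]
\label{lem:split}
Under (H), coverage maximization reduces in polynomial time to a $\gamma\eps^2$-balanced instance, retaining at least a $1-3\eps$ fraction of the optimum.
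\end{lemma}
\begin{proof}
Let $c>d$. List the chunks of a parent-closed set in preorder and cut the list into blocks of $c-d$ chunks, the last possibly shorter. Closing a block under ancestors adds only chunks that are ancestors of its first chunk. Each closure thus has size at most $c$.

Take $c=k_{\min}/\eps$. Replace each holder with $k_m\ge c/\eps$ by $v=\lfloor k_m/c\rfloor\ge1/\eps$ virtual holders of budget $c$. The union of their targets is feasible for $m$.

Conversely, credit each chunk covered by an optimal placement to one holder that stores it. The target of $m$ splits into at most $(v+2)/(1-\eps)$ blocks. The best $v$ of them retain at least a fraction $v(1-\eps)/(v+2)\ge1-3\eps$ of its credit.

There are at most $nM$ new holders, with budgets between the original $k_{\min}$ and $k_{\min}/\eps^2$. Set $k^\circ$ to the original $k_{\min}$. Blocks of $k^\circ-d\ge\gamma k^\circ$ chunks cover any new target with at most $1/(\gamma\eps^2)$ closures.
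\end{proof}

We rename the parameters and assume from now on that the instance is $\gamma$-balanced with $M$ holders. Define the constants
\begin{gather*}
B=\frac{2}{\gamma^2\eps},\qquad t=\frac{B}{\eps^2},\qquad g=\frac{tB}{\eps},\\
W_j=g^{1+5(g-j)}\quad(0\le j\le g).
\end{gather*}
If $M<W_0$, Theorem~\ref{thm:dp}(a) solves the instance exactly. So assume $M\ge W_0$ and $\Delta^*>0$. Proposition~\ref{prop:lp} with $a=0$ estimates $\Delta^*$ within a factor of two, which lets us scale $\Delta$ so that $M\le\Delta^*\le2M$.

\paragraph{Bounding the value of one target}
While some parent-closed set of size at most $k^\circ$ has value above $\gamma B$, \emph{reserve} it and set the values of its nodes to zero. Such a set is found by Theorem~\ref{thm:dp}(a). At most $\eps\gamma M$ sets are reserved. Otherwise the first $\lfloor\eps\gamma M\rfloor+1\le\lceil\gamma M\rceil$ of them would form a feasible placement of value above $\eps\gamma^2BM=2M$.

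From here on, $\Delta$ denotes the residual values and $\Delta'\le2M$ the residual optimum, while $\Delta^*$ keeps its meaning. By balance,
\begin{equation}
\Delta(S)\le B\quad\text{if $S$ is parent-closed and }|S|\le k_{\max}.
\label{eq:bounded}
\end{equation}

\paragraph{A polynomial family of targets}
For each region $C$ and each profile of at most four slots that has a filling, fix an optimal filling $(X_1,E_1),(X_2,E_2),\ldots$ using Theorem~\ref{thm:dp}(a). Each nonempty set $Y_i=X_i\setminus\bigcup_{i'<i}X_{i'}$ defines an \emph{item} $(C,Y_i)$, with \emph{territory} $C$ and \emph{claim} $Y_i$. In particular, $(\{b\},\{b\})$ is an item for every node $b$.

A \emph{bundle} $R$ is a nonempty set of at most $t$ items with pairwise disjoint claims. Let $Y(R)$ be the union of its claims and $T(R)$ the closure of $Y(R)$ under ancestors. We keep only bundles with $|T(R)|\le k_{\max}$, so $\Delta(Y(R))\le B$. There are polynomially many items and bundles.

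\begin{lemma}[Bundles suffice]
\label{lem:bundles}
Some of the holders can be assigned bundles $R_m$ such that $|T(R_m)|\le k_m$, the sets $Y(R_m)$ are pairwise disjoint, every node lies in the territories of at most four assigned items, and
\[
\textstyle\sum_m\Delta(Y(R_m))\ge\Delta'-101\eps M.
\]
\end{lemma}
\begin{proof}
Let $(O_m)$ be an optimal residual placement with union $U$. Apply Lemma~\ref{lem:partition} to the whole tree with $W=\eps$, using weight $\Delta$ on $U$ and zero elsewhere. This gives at most $25M/\eps$ regions. For each singleton region $\{b\}$ with $b\in U$, give the item $(\{b\},\{b\})$ to one holder that stores $b$.

For a non-singleton region $C$ and an exit set $E$, the \emph{group} $i=(C,E)$ consists of the holders whose sets $O_m$ induce on $C$ a piece with exit set $E$. Ignore empty groups. Let $Z_i$ be the set of ancestors of $E$ within $C$. Every piece with exit set $E$ contains $Z_i$. For members $m$ of the group, put
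\begin{align*}
\ell_{im}&=|O_m\cap C|-|Z_i|,\\
\ell_i&=\Bigl|\bigcup_{m\in i}(O_m\cap C)\Bigr|-|Z_i|\le\sum_{m\in i}\ell_{im}.
\end{align*}
The groups of $C$ define a profile with slots $(|Z_i|+\ell_i,E)$, and the displayed unions fill it. The fixed optimal filling of this profile therefore has value at least $\Delta(U\cap C)$. Let $X_i$ be its node set for group $i$.

We assign the groups by a vertex argument as in~\cite{lst}. Consider variables $\varphi_{im}\ge0$, for $m\in i$, with
\[
\sum_m\varphi_{im}=1\ \ \forall i,\qquad
\sum_i\ell_i\varphi_{im}\le\sum_i\ell_{im}\ \ \forall m.
\]
The system is feasible: within each group, take $\varphi_{im}$ proportional to $\ell_{im}$, or arbitrary if all of these vanish. A vertex has at most as many positive entries as there are groups plus holders. Hence all but at most $M$ groups are assigned wholly to one holder. Give that holder the item arising from $X_i$, if there is one. At most $M$ regions contain an unassigned group, and each has $\Delta(U\cap C)\le\eps$. The assigned claims thus have value at least $\Delta'-\eps M$.

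To check the budget of $m$, modify $O_m$ in each non-singleton region that it meets. Replace its intersection with the region by $X_i$ if its group $i$ is assigned to $m$, and by $Z_i$ otherwise. Both sets are closed under parents within the region and contain the parents of the exits used by $O_m$. The result is therefore parent-closed. It contains all claims of $m$, and the second constraint bounds its size by $|O_m|$.

The claims are disjoint, and each region supplies at most four items. There are at most $100M/\eps$ items, so at most $100M/(\eps t)=100\eps M/B$ holders receive more than $t$. Discarding those holders loses at most $100\eps M$ by~\eqref{eq:bounded}.
\end{proof}

\paragraph{The strengthened LP}
Introduce $x_{m,R}\ge0$ whenever $|T(R)|\le k_m$, and write $x_R=\sum_mx_{m,R}$. Let $\nu(R,b)$ count the items of $R$ whose territory contains $b$. Maximize $\sum_R\Delta(Y(R))x_R$ subject to
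\begin{equation}
\sum_Rx_{m,R}\le1\ \ \forall m,\qquad
\sum_R\nu(R,b)x_R\le4\ \ \forall b,
\label{eq:base}
\end{equation}
and to a local system for \emph{every} region $C$ and every positive integer $K\le W_0$.

To define this system, let $\Rc_C$ be the set of bundles with $Y(R)\cap C\ne\emptyset$. A \emph{packing} is a possibly empty set $Q\subseteq\Rc_C$ of at most $K$ bundles whose sets $Y(R)$ are pairwise disjoint. The system for $(C,K)$ has its own nonnegative variables $p_Q$, $u_R$, and $\sigma$, with
\begin{align}
\sigma+\textstyle\sum_Qp_Q&=1,\label{eq:l1}\\
u_R+\textstyle\sum_{Q\ni R}p_Q&=x_R&&\forall R\in\Rc_C,\label{eq:l2}\\
\textstyle\sum_{R:\,b\in Y(R)}u_R&\le\sigma&&\forall b\in C,\label{eq:l3}\\
K\sigma&\le\textstyle\sum_{R\in\Rc_C}x_R.\label{eq:l4}
\end{align}
The $p_Q$ form a local distribution in the style of Sherali and Adams~\cite{sa}. The variable $\sigma$ accounts for the event that more than $K$ bundles claim nodes of $C$.

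The LP has polynomial size, and the assignment of Lemma~\ref{lem:bundles} is feasible for it. Indeed, if at most $K$ assigned bundles lie in $\Rc_C$, set $p_Q=1$ for their packing. Otherwise set $\sigma=1$ and $u_R=x_R$. Fix an optimal solution, whose value $\mathrm{LP}$ is then at least $\Delta'-101\eps M$.

\paragraph{Choosing the level}
We seek two nested partitions. The finer regions must be light enough to make $\sigma$ small. The coarser regions must be few enough for sampling errors to be negligible in total. Finally, a typical bundle must use only one fine region within each coarse one.

\begin{lemma}[Pools and cells]
\label{lem:level}
In polynomial time we can find integers $W$ and $K=W/g^4\le W_0$, a partition of the tree into regions called \emph{pools}, a refinement into regions called \emph{cells}, and a set of \emph{good} bundles, such that:
\begin{itemize}
\item[(i)] there are at most $12tM/W$ pools, and for each pool $P$ the sum of $x_R$ over good $R\in\Rc_P$ is at most $W$;
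\item[(ii)] for each cell $C$, the system for $(C,K)$ has $\sigma\le\eps$;
\item[(iii)] for good $R$, the set $Y(R)$ meets at most one cell of each pool;
\item[(iv)] the other bundles contribute at most $49\eps M$ to $\mathrm{LP}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\omega(b)$ be the sum over $R$ of $x_R$ times the number of items of $R$ whose territory has top $b$. By~\eqref{eq:base}, $\omega(b)\le4$ and the total weight is at most $tM$.

Apply Lemma~\ref{lem:partition} with threshold $W_0$ to obtain a partition $\Pc_0$ of the tree. For $j=1,\ldots,g$, apply it with threshold $W_j$ to each part of $\Pc_{j-1}$ to obtain $\Pc_j$. Since $W_j\ge4$, every part of $\Pc_j$ has weight at most $W_j$. Moreover, $\Pc_j$ has at most $12tM/W_j$ parts. For $j=0$ this follows from $M\ge W_0$ and $t\ge3$. The inductive step is $6+13\cdot12/g^5\le12$.

Call a bundle \emph{cut} if one of its territories meets two parts of $\Pc_g$. That territory is connected, so it contains the top of some part. By~\eqref{eq:base}, the cut bundles have total $x$-mass at most $4\cdot12tM/W_g=48tM/g$.

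For an uncut bundle $R$, the number of parts of $\Pc_j$ that meet $Y(R)$ is nondecreasing in $j$ and at most $t$. It therefore increases fewer than $t$ times. Since $\sum_Rx_R\le M$, there is a $j\in\{1,\ldots,g\}$ such that the uncut bundles whose count increases from $j-1$ to $j$ have mass at most $tM/g$. Call the remaining uncut bundles good. Take $\Pc_{j-1}$ as the pools and $\Pc_j$ as the cells, with $W=W_{j-1}$ and $K=gW_j$.

Property (iii) holds by construction. Property (iv) follows from $B\cdot49tM/g=49\eps M$. A good bundle in $\Rc_P$ has a territory inside the pool $P$, so these bundles have mass at most $\omega(P)\le W$. This gives (i). Finally, a territory that meets a cell $C$ either has its top in $C$ or contains $\tp(C)$. Hence $\sum_{R\in\Rc_C}x_R\le W_j+4$, and~\eqref{eq:l4} gives $\sigma\le2/g\le\eps$.
\end{proof}

\paragraph{Rounding by exchange}
The cells now sample what should be stored, and the holders sample where space is available. A matching within each pool brings the two together.

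\begin{lemma}[Rounding]
\label{lem:round}
A feasible placement of residual coverage at least $(1-\eps)\mathrm{LP}-241\eps M$ can be found in deterministic polynomial time.
\end{lemma}
\begin{proof}
All of the following random choices are independent.

Each cell $C$ uses the system for $(C,K)$. It selects a packing $Q$ with probability $p_Q$, or none with probability $\sigma$, and \emph{draws} the bundles of that packing. In addition, it draws each $R\in\Rc_C$ with probability $u_R$. Draws are counted with multiplicity, so by~\eqref{eq:l2} the cell draws $R$ exactly $x_R$ times in expectation. Each draw of a good bundle $R$ creates a \emph{job} in the pool $P\supseteq C$, namely the piece that $T(R)$ induces on $P$.

Each holder $m$ selects bundle $R$ with probability $x_{m,R}$, or none with the remaining probability. If it selects a good bundle $R$, it provisionally stores $T(R)$. In each pool that meets $Y(R)$, it then opens a slot equal to the type of its induced piece. All other holders store nothing.

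In each pool, compute a maximum matching of jobs to slots that they fit. Each matched job replaces the piece in its slot. By Lemma~\ref{lem:exchange}, applied pool by pool, all targets remain parent-closed and none grows. It remains to bound the coverage.

\emph{Drawn value.} For a node $b$ in a cell $C$, let $N_b$ count the draws of $C$ that claim $b$. Then $\sum_b\Delta(b)\,\mathbb EN_b=\mathrm{LP}$. A packing contributes at most one to $N_b$, say with probability $\alpha$. The individual draws contribute independent indicators whose means sum to some $\beta\le\eps$, by~\eqref{eq:l3} and (ii). Thus
\[
\mathbb E\tbinom{N_b}{2}\le\alpha\beta+\beta^2/2\le\eps\,\mathbb EN_b.
\]
Since $\mathbf1\{N_b\ge1\}\ge N_b-\binom{N_b}2$, the value of the nodes with $N_b\ge1$ is at least
\[
\Psi_1=\sum_b\Delta(b)\Bigl(N_b-\tbinom{N_b}2\Bigr),
\qquad \mathbb E\Psi_1\ge(1-\eps)\mathrm{LP}.
\]
Let $\Psi_2$ be the sum of $\Delta(Y(R)\cap C)$ over all cells $C$ and all their draws $R$ that are not good. By (iv), $\mathbb E\Psi_2\le49\eps M$.

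\emph{Unmatched jobs.} Fix a pool $P$ and an exit set $E$. Let $J(s)$ and $J'(s)$ count its jobs and slots, respectively, with exit set $E$ and size at least $s$. The jobs have nested sets of admissible slots. By Hall's theorem, $\max_s[J(s)-J'(s)]_+$ of them remain unmatched.

By (iii), each good $R\in\Rc_P$ can be drawn by exactly one cell of $P$. In expectation it therefore creates $x_R$ jobs and $x_R$ slots in $P$, all of the same type. So $J(s)$ and $J'(s)$ have the same mean $\mu(s)$, and $\mu(s)\le W$ by (i). Each is a sum of independent variables in $[0,K]$. Its variance is therefore at most $KW=\theta^2$, where $\theta=W/g^2$.

Split $\{0,\ldots,n\}$ into at most $g+1$ intervals on which $\lfloor g\mu(s)/W\rfloor$ is constant. For $s$ in such an interval $[s',s'']$,
\begin{align*}
J(s)-J'(s)&\le J(s')-J'(s'')\\
&\le\frac Wg+|J(s')-\mu(s')|\\
&\qquad+|J'(s'')-\mu(s'')|.
\end{align*}
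Let $\xi$ range over these at most $2(g+1)$ endpoint deviations. Since $|\xi|\le(\theta+\xi^2/\theta)/2$, the number of unmatched jobs is at most
\begin{equation}
\frac Wg+\frac12\sum_\xi\Bigl(\theta+\frac{\xi^2}\theta\Bigr).
\label{eq:unmatched}
\end{equation}
This has expectation at most $W/g+2(g+1)\theta\le4W/g$. Let $\Psi_3$ be $B$ times the sum of~\eqref{eq:unmatched} over all pools and exit sets. Then
\[
\mathbb E\Psi_3\le B\cdot\frac{12tM}W\cdot4\cdot\frac{4W}g=192\eps M.
\]

\emph{Derandomization.} A matched job covers everything that its draw claims in its cell. An unmatched job forfeits at most $B$. In every outcome, the coverage is therefore at least $\Psi=\Psi_1-\Psi_2-\Psi_3$, and $\mathbb E\Psi\ge(1-\eps)\mathrm{LP}-241\eps M$. The quantity $\Psi$ is an explicit quadratic polynomial in the outcome indicators of polynomially many independent choices, each with polynomially many outcomes. We can compute its conditional expectations and fix the choices one at a time without decreasing them.
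\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ptas}]
Since $\mathrm{LP}\ge\Delta'-101\eps M$ and $\Delta'\le2M$, Lemma~\ref{lem:round} gives residual coverage at least $\Delta'-344\eps M$.

It remains to store the at most $\eps\gamma M$ reserved sets. Credit each covered node to one holder that stores it. Among the at least $\gamma M$ holders with budget at least $k^\circ$, overwrite those with the least credit by the reserved sets. This loses at most an $\eps$ fraction of the residual coverage, hence at most $2\eps M$.

The original value of the reserved nodes plus $\Delta'$ is at least $\Delta^*$. The final coverage is therefore at least
\[
\Delta^*-346\eps M\ge(1-346\eps)\Delta^*.
\]
Including the loss from Lemma~\ref{lem:split} and rescaling $\eps$ completes the proof.
\end{proof}

\subsection{PrefixCover: combining the candidates}
PrefixCover computes $\bm T^1$ by Proposition~\ref{prop:lp}. It computes $\bm T^2$ by Theorem~\ref{thm:ptas} if (E) or (H) holds, and by Theorem~\ref{thm:dp}(b) otherwise. It returns the candidate with the larger value of $F$.

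\begin{theorem}[PrefixCover]
\label{thm:main}
Fix $\eps,\gamma\in(0,1)$, and let $\bm T^*$ maximize the requester-side objective~\eqref{eq:F}. PrefixCover deterministically returns a feasible placement $\bm T$ with
\[
F(\bm T)\ge\frac{1-\eps}{2-\rho_M}F(\bm T^*)
\ge\Bigl(\frac e{e+1}-\eps\Bigr)F(\bm T^*).
\]
It runs in polynomial time under (E) or (H), and in quasi-polynomial time on every instance.
\end{theorem}
\begin{proof}
We have $F(\bm T^1)\ge A(\bm T^*)+\rho_M\Delta(\bm T^*)$. Local values are nonnegative, so also $F(\bm T^2)\ge(1-\eps)\Delta(\bm T^*)$. Hence
\begin{align*}
(2-\rho_M)F(\bm T)&\ge F(\bm T^1)+(1-\rho_M)F(\bm T^2)\\
&\ge(1-\eps)F(\bm T^*).
\end{align*}
Finally, $2-\rho_M<1+1/e$. The time bounds are those of the two subroutines.
\end{proof}

The coordinate refinement of~\cite{prefixplace} never decreases $F$, so it can be applied afterwards without affecting this guarantee.

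\section{Related Work}
\label{sec:related}

\noindent\textbf{Prefix placement and shared memory.}
The model, the decomposition~\eqref{eq:F}, and the single-worker recurrence are due to Wang and Buyya~\cite{prefixplace}. Other recent theory for prefix caches concerns the order of prompt components~\cite{he} and retention timeouts~\cite{gupta}. Sindelar, Sitaraman, and Shenoy~\cite{sss} study a similar tree-shaped sharing of memory pages among virtual machines.

\noindent\textbf{Assignment and submodular maximization.}
Fleischer et al.~\cite{fgms} obtain $1-1/e$ for separable assignment with an exact single-bin oracle. Feige and Vondr\'ak~\cite{fv} improve this by a small constant for generalized assignment, whose additive item sizes do not express shared ancestors. Sviridenko, Vondr\'ak, and Ward~\cite{svw} preserve a linear term under a matroid constraint. A guarantee of that kind, such as Proposition~\ref{prop:lp}, tends to $1-1/e$ when coverage dominates and $M$ grows. Theorem~\ref{thm:ptas} addresses that case.

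\noindent\textbf{Packing and routing on trees.}
Coverage on a spider with values at its tips is multiple knapsack with unary sizes, which has a PTAS~\cite{ck}. Becker and Paul~\cite{bp} give a PTAS for covering an entire tree while minimizing the largest subtree. Their clustering of small branches is close in spirit to Lemma~\ref{lem:bundles}, but there the approximation error falls on the sizes, whereas our budgets are hard. For capacitated routing on trees, Jayaprakash and Salavatipour~\cite{js} give a quasi-polynomial scheme, from which we take the idea of exchanging partial tours, and Mathieu and Zhou~\cite{mz} give a PTAS. In that problem, passing through a node uses no capacity, whereas here every ancestor does. To our knowledge, Theorem~\ref{thm:ptas} is the first PTAS for maximum coverage by an unbounded number of equal-budget rooted subtrees of a general tree.

\section{Conclusions and Future Work}
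\label{sec:conclusion}
Requester-side prefix placement admits a deterministic $(e/(e+1)-\eps)$-approximation, in polynomial time under (E) or (H) and in quasi-polynomial time otherwise. Constant factors above $1-1/(2e)$ are NP-hard for this objective, and $1-1/e$ is the threshold for source-dependent costs. These are worst-case results. The exponent of the running time grows very quickly with $1/\eps$ and $1/\gamma$, and we make no claim about practical speed. Two questions remain open: whether polynomial time is possible without either budget condition, and where the requester-side threshold lies between $e/(e+1)$ and $1-1/(2e)$ for equal budgets.

\end{document}
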